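# A Single Benders' Cut with a Constant-Factor Guarantee for the Metric Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Benders' cuts are usually compared by dominance, which does not tell how close the master problem comes to the optimum. This paper introduces *price cuts* for the capacitated facility location problem with splittable demands and arbitrary hard capacities. They are inequalities in the master variables, valid for all feasible binary location vectors, and their coefficients come from transportation problems. For metric transportation costs, a polynomial ascent procedure finds one price cut and a feasible solution which costs at most 5.4 times the LP bound of this cut alone. With at most $n$ submodular cuts in addition, where $n$ is the number of potential facilities, the factor falls to 3.62. Neither local search nor the ellipsoid method is used. By contrast, there are metric instances on which any constant factor requires exponentially many ordinary Benders' cuts, pareto-optimal or not.

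**Key Words:** Facility location, Benders' decomposition, Dual ascent, Worst-case analysis.

## 1 Introduction

Let $I$ be a set of $m$ customers with demands $d_i$, and let $J$ be a set of $n$ potential facilities with capacities $s_j$ and fixed costs $f_j$. One unit sent from facility $j$ to customer $i$ costs $c_{ij}$. The strong formulation of the capacitated facility location problem is

$$
(CFLP)\quad
\begin{cases}
\min \sum_{j} f_j y_j + \sum_{i}\sum_{j} c_{ij}x_{ij}\ , & \\
\sum_{j} x_{ij} = d_i \quad \forall i\in I\ , & (D)\\
x_{ij}\le d_i y_j \quad \forall i\in I,\ j\in J\ , & (B)\\
\sum_{i} x_{ij}\le s_j y_j \quad \forall j\in J\ , & (C)\\
x_{ij}\ge 0,\ y_j\in\{0,1\}\quad \forall i\in I,\ j\in J\ .
\end{cases}
$$

An instance is *metric* if $c$ extends to a symmetric distance on $I\cup J$ which satisfies the triangle inequality. Distinct points may have distance zero.

Benders' decomposition replaces the transportation costs by one variable and bounds this variable from below by cuts. Its success depends on finding a few cuts which give a good bound. [Magnanti and Wong 1981] proposed pareto-optimal cuts for this purpose and stressed the role of the initial cuts. For $(CFLP)$, [Van Roy 1986] improved the coefficients of the closed facilities. [Wentges 1996] also modified those of the open facilities and observed a large reduction in the number of iterations. Later selection rules aim at facet-defining or deepest cuts (see [Brandenberg and Stursberg 2019] and [Hosseini and Turner 2021]). These criteria rank cuts against each other. They leave open whether a small, efficiently computable set of cuts must bring the master problem within a bounded factor of the optimum.

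The obstacle is that the LP-relaxation of $(CFLP)$ has an unbounded gap even on metric instances. Several classical families of valid inequalities do not remove it (see [Kolliopoulos and Moysoglou 2013a]). The first relaxation with a constant gap is due to [An et al. 2017], and [Kao 2021] reduced their factor from 288 to about 9.09. That relaxation imposes multicommodity flow conditions on $(x,y)$ and is handled by the ellipsoid method. The other published constant-factor algorithms for the general metric problem use local search, beginning with [Pál et al. 2001]. The best published ratio is $5+\varepsilon$ (see [Bansal et al. 2012], and [Dabas 2026] for a recent account).

This paper gives an explicit family of cuts in the master variables for which one member suffices. For metric instances, the results are as follows.

- One *price cut* and a feasible solution can be computed in polynomial time such that the solution costs at most 5.4 times the LP bound of the cut (theorem 4.2).
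- One price cut and at most $n$ submodular cuts reduce this factor to 3.62 (theorem 5.1).

The only optimization problems solved are transportation problems. Price cuts are not dual solutions of the Benders' subproblem, since their validity uses the integrality of $y$. Such a departure is necessary: with cuts from dual solutions, a constant factor can require exponentially many cuts (proposition 2.1).

The prices used here are modelled on the radii of [Mettu and Plaxton 2003] and the cost shares of [Pál and Tardos 2003] for the uncapacitated problem. The opening rule adapts the pruning of [Mettu and Plaxton 2003] and [Jain and Vazirani 2001]. With hard capacities, a primal-dual method for a single customer was given by [Carnes and Shmoys 2015]. [Dai and Li 2026] derive inequalities from local problems with penalties, for capacitated $k$-median with small violations. The new ingredients here are the validity theorem 3.1 and the localization of the cut coefficients in lemma 4.1.

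Section 2 describes the master problem and the limitation of ordinary cuts. Price cuts and their computation are the subject of section 3. Their worst-case strength is established in section 4 and improved by further cuts in section 5.

The following conventions apply throughout. Demands and capacities are positive integers, and all costs are non-negative rationals. The total demand is $\bar d$. For $S\subseteq J$, let $f(S)$ and $s(S)$ be the total fixed cost and capacity. The set $S$ is *feasible* if $s(S)\ge\bar d$, and $T(S)$ then denotes the minimum transportation cost with the facilities $S$ open. The set $J$ is assumed to be feasible. The optimal value of a problem $(P)$ is $v(P)$, and $a^+:=\max\{a,0\}$.

## 2 Benders' Decomposition

Let the variable $\rho$ stand for the transportation costs. A cut

$$\rho\ \ge\ \alpha-\sum_{j\in J}\beta_jy_j \tag{1}$$

is *valid* if $T(O)\ge\alpha-\sum_{j\in O}\beta_j$ for every feasible set $O$.

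For a given set of valid cuts, the master problem $(MP)$ minimizes $\sum_jf_jy_j+\rho$ subject to these cuts, $\rho\ge0$, $\sum_js_jy_j\ge\bar d$ and $y\in\{0,1\}^n$. The *LP bound* of the cuts is the minimum of the same objective subject only to the cuts, $\rho\ge0$ and $y\ge0$. Clearly

$$\text{LP bound}\ \le\ v(MP)\ \le\ v(CFLP)\ .$$

A cut is called *ordinary* if it belongs to a feasible dual solution of the subproblem, that is,

$$\alpha=\sum_id_i\lambda_i\ ,\qquad \beta_j=s_j\mu_j+\sum_id_i\nu_{ij}\ ,\qquad \lambda_i-\nu_{ij}-\mu_j\le c_{ij}\ ,\qquad \mu,\nu\ge0\ .$$

The cuts of Magnanti and Wong, of Van Roy and of Wentges are all ordinary. By weak duality, an ordinary cut also bounds the transportation costs for fractional $y$. This limits its strength even if the master problem is solved in integers. The next proposition uses the standard gap example; a related exponential bound in the variables $(x,y)$ appears in [Kolliopoulos and Moysoglou 2013b].

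**Proposition 2.1:** *For all integers $N\ge2$ and $k\ge1$ there is a metric instance with $n=2k+1$ such that every master problem with fewer than $\frac12e^{k/N^2}$ cuts, all of them ordinary, satisfies*

$$v(MP)\le\frac5N\,v(CFLP)\ .$$

*Proof:* Take $k$ towns at distance 1 from a depot and at distance 2 from each other. The depot has a facility of capacity $\bar d$ and fixed cost 0. Each town has $N+1$ customers of demand 1 and two facilities of capacity $N$, with fixed costs 0 and 1. A town must open its second facility or import one unit, so $v(CFLP)=k$.

Open all free facilities, and let $z_l$ be the variable of the second facility of town $l$. An ordinary cut then reads $\rho\ge\alpha-\sum_l\beta_lz_l$ with $\beta\ge0$.

For $z_l=1/N$, town $l$ can be served at no cost, each customer taking $1/(N+1)$ from the second facility. For $z_l=0$, it can be served at cost 1. Put $z_l=1/N$ if $\beta_l<N$ and $z_l=0$ otherwise. Weak duality gives $\alpha\le\sum_l\gamma_l$, where $\gamma_l:=\min\{1,\beta_l/N\}$. Hence the right-hand side of the cut is at most

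$$Z:=\sum_l\gamma_l(1-Nz_l)\qquad\text{for all } z\ge0\ .$$

Now choose the $z_l\in\{0,1\}$ independently, each equal to 1 with probability $2/N$. Since $1-e^{-\gamma}\ge\gamma/2$ on $[0,1]$,

$$E\,e^{Z/N}=\prod_le^{\gamma_l/N}\Bigl(1-\frac2N(1-e^{-\gamma_l})\Bigr)\le1\ .$$

By Markov's inequality, a given cut is violated by $(z,\rho=k/N)$ with probability at most $e^{-k/N^2}$. Also, $\sum_lz_l\ge4k/N$ has probability at most $\frac12$. Some $z$ avoids all these events, and its objective value is at most $5k/N$. □

## 3 Deriving Price Cuts

The triangle inequality is not needed in this section.

Suppose that facility $j$ charges a price $p_j\in[0,\infty]$ per unit, where $p_j=\infty$ means that $j$ is unavailable. Add a fictitious facility 0 with $c_{i0}=0$, $s_0=\bar d$ and price $p_0=t\ge0$. Thus $t$ is a penalty for unserved demand. Define

$$\Phi(t,p):=\min\Bigl\{\sum_{i}\sum_{j\in J\cup\{0\}}(c_{ij}+p_j)x_{ij}\ :\ \sum_{j\in J\cup\{0\}}x_{ij}=d_i,\ \ \sum_ix_{ij}\le s_j,\ \ x\ge0\Bigr\}\ .$$

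As a function of $t$, this is concave and piecewise linear, and $\Phi(0,p)=0$. Its right derivative $U(t,p)$ is the least unserved demand in an optimal solution. If the available facilities form a feasible set, $\Phi(t,p)$ is constant for large $t$, and this constant is written $\Phi(\infty,p)$.

Part a) of the next lemma is the classical fact that suppliers are substitutes (see [Shapley 1962]). The proof is the lattice argument of [Topkis 1978].

**Lemma 3.1:**

*a) The amount saved in $\Phi$ by lowering one of the $n+1$ prices from one given value to another is nondecreasing in each of the other prices.*

*b) If $t-p_j\ge t'-p'_j$ for all $j\in J$ with $p'_j\le t'$, then $U(t,p)\le U(t',p')$.*

*Proof:* a) By LP duality,

$$\Phi(t,p)=\max\Bigl\{\sum_id_i\lambda_i-\sum_{j\in J\cup\{0\}}s_j(u_j-p_j)^+\ :\ \lambda_i-u_j\le c_{ij}\ \ \forall i,j\Bigr\}\ .$$

The feasible set is closed under the componentwise maximum $\vee$ and minimum $\wedge$. By convexity of $(\cdot)^+$,

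$$\bigl((u_j\vee u_j')-(p_j\vee p_j')\bigr)^++\bigl((u_j\wedge u_j')-(p_j\wedge p_j')\bigr)^+\le(u_j-p_j)^++(u_j'-p_j')^+\ .$$

Applying this to optimal dual solutions for $(t,p)$ and $(t',p')$ gives

$$\Phi(t\vee t',p\vee p')+\Phi(t\wedge t',p\wedge p')\ge\Phi(t,p)+\Phi(t',p')\ ,$$

which implies the claim.

b) A facility with $p'_j>t'$ is unused for penalties near $t'$. Its price can therefore be set to $\infty$ without changing $U(t',p')$. Next, add $t-t'$ to all $n+1$ prices of $(t',p')$. This changes the cost of every solution by the same amount and leaves $U$ unchanged. The penalty is now $t$, and the other prices are at least $p$. By a), $U(t,\cdot)$ is nondecreasing. □

**Definition 3.1:** Let $q\in\mathbb R^J_{\ge0}$, and let $\prec$ be a linear order of $J$ in which $q$ is nondecreasing. Write $\Phi_j(\pi)$ for the value of $\Phi$ with penalty $2q_j$, price $q_h$ for all $h\prec j$, price $\pi$ for $j$, and all other facilities unavailable. Put

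$$b_j:=\Phi_j(q_j)-\Phi_j(0)\ ,\qquad W:=\tfrac12\,\Phi(\infty,2q)\ .$$

The *price cut* belonging to $(q,\prec)$ is

$$\rho\ \ge\ W-\sum_{j\in J}b_jy_j\ . \tag{2}$$

Thus $W$ is the value of the transportation problem with all facilities available and unit costs $\frac12c_{ij}+q_j$. The coefficient $b_j$ is the total saving, after rerouting, when facility $j$ waives its price. A cut is determined by $2n+1$ transportation problems and does not involve the fixed costs. Evaluating an optimal solution of $\Phi_j(0)$ at the price $q_j$ shows that

$$0\le b_j\le s_jq_j\ . \tag{3}$$

Each $b_j$ is measured at its own penalty $2q_j$, whereas $W$ refers to serving all demand. The following proof connects these different penalties.

**Theorem 3.1:** *Every price cut is valid.*

*Proof:* Let $O$ be feasible. Let the penalty $t$ grow from 0 to $\infty$, and let each $j\in O$ waive its price when $t$ reaches $2q_j$:

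$$p_j(t):=\begin{cases}0&\text{if } j\in O\text{ and }t\ge2q_j\ ,\\ q_j&\text{otherwise}\ .\end{cases}$$

(i) The function $\Phi(t,p(t))$ starts at 0. For large $t$ it is constant and at most $T(O)$. Between price changes its right derivative is $U(t,p(t))$.

Carry out simultaneous price changes one after another. When $j$ waives its price, the penalty is $2q_j$ and every other facility $h$ has a price of at most $q_h$. By lemma 3.1 a), the function falls by at most $b_j$. Hence

$$\int_0^\infty U(t,p(t))\,dt\ \le\ T(O)+\sum_{j\in O}b_j\ .$$

(ii) For every $j$ with $p_j(t)\le t$ one has

$$2t-2q_j\ \ge\ t-p_j(t)\ .$$

Indeed, if $p_j(t)=q_j$, this says $t\ge q_j$. Otherwise it says $t\ge2q_j$, which holds by the definition of $p_j(t)$. Lemma 3.1 b) gives $U(2t,2q)\le U(t,p(t))$. Therefore

$$W=\frac12\int_0^\infty U(t,2q)\,dt=\int_0^\infty U(2t,2q)\,dt\ \le\ T(O)+\sum_{j\in O}b_j\ .\qquad\square$$

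In the terminology of [Wentges 1996], $f_j-b_j$ is the Benders' value of facility $j$. If all these values are non-negative, the LP bound of the cut is at least $W$. This suggests raising each price until the Benders' value reaches zero. A scaling factor $\delta$ is included for use in section 5.

**Algorithm 3.1:** Ascent procedure for the prices

*Notation:* Let $\delta>0$ be rational. $L$ is the list of facilities whose prices have been fixed, and $\bar q$ is the last price fixed. For $j\notin L$ and $\pi\ge\bar q$, let $b_j^L(\pi)$ be the coefficient of definition 3.1 when $q_j=\pi$ and the predecessors of $j$ are the members of $L$.

*Step 1:* Set $L:=\emptyset$ and $\bar q:=0$.

*Step 2:* Find the smallest $\pi\ge\bar q$ such that $b_j^L(\pi)=\delta f_j$ for some $j\notin L$. If there is none, go to step 3. Otherwise append one such $j$ to $L$, set $q_j:=\bar q:=\pi$, and repeat step 2.

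*Step 3:* Give every $j\notin L$ the price $q_j:=\bar q+1+\max_{i,h}c_{ih}$. Let $\prec$ be the order of $L$, followed by the remaining facilities in any order.

**Lemma 3.2:** *Algorithm 3.1 runs in polynomial time. Its price cut satisfies $b_j\le\delta f_j$ for all $j$, with equality for $j\in L$. Every optimal solution of $\Phi(\infty,2q)$ uses only facilities of $L$.*

*Proof:* (i) Each $b_j^L$ is continuous. By lemma 3.1 a), it is nondecreasing in $\pi$ and does not increase when $L$ grows. Since $b_j^\emptyset(0)=0$, induction shows that $b_j^L(\bar q)\le\delta f_j$ for all $j\notin L$ whenever step 2 begins. In step 3 one therefore has $b_j\le b_j^L(q_j)<\delta f_j$ for $j\notin L$. Equality for $j\in L$ holds by construction.

(ii) Suppose that $\xi:=\bar d-s(L)>0$. Then some $j\notin L$ exists, and $b_j^L(\pi)\ge\pi\min\{\xi,s_j\}-\text{const}$. Step 2 would thus find a root. Hence the final list is a feasible set.

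If a solution uses a facility outside $L$, some member of $L$ has spare capacity. By the choice of prices in step 3, moving flow to that member lowers the cost.

(iii) Let $\Lambda$ be a common denominator of the $c_{ij}$, the $\delta f_j$ and the prices fixed so far. Both terms of $b_j^L(\pi)$ are minimum cost flow values in which the prices are the costs of the arcs from a common source to the facilities.

A breakpoint can occur only where the cost of a simple cycle changes sign. Such a cycle contains at most two source arcs, so $\pi$ enters its cost with coefficient $\pm1$ or $\pm2$. All breakpoints are therefore multiples of $1/(2\Lambda)$ and are at most $\bar q+\sum_{i,h}c_{ih}$. Bisection on this grid, followed by one linear equation, finds the first root or shows that there is none.

The slopes of $b_j^L$ are integers between 0 and $2\bar d$, and its intercepts are multiples of $1/\Lambda$. Each pass through step 2 thus multiplies $\Lambda$ by at most $2\bar d$ and increases $\bar q$ by at most $\sum_{i,h}c_{ih}+\delta\max_jf_j$. All numbers keep polynomial length, and at most $n^2$ bisections are performed. □

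On the instance of proposition 2.1, algorithm 3.1 with $\delta=1$ gives the free facilities the price 0 and the others the price 1. The resulting cut is $\rho\ge k/2-\sum_lz_l$. It proves half the optimal value for all $k$ and $N$.

## 4 Worst-Case Strength

From now on the instance is metric, and $(q,\prec)$ and $L$ are the output of algorithm 3.1. Let $g$ be an optimal solution of $\Phi(\infty,2q)$, and put

$$\ell_h:=\sum_ig_{ih}\ ,\qquad Q:=\sum_hq_h\ell_h\ ,\qquad R:=\sum_{i,h}c_{ih}g_{ih}\ .$$

Then $W=Q+R/2$. To show that the cut is strong, a feasible solution with cost comparable to $W$ is needed. Opening every facility used by $g$ may be too expensive, so loads are passed on to nearby open facilities whenever possible.

**Algorithm 4.1:** Opening the facilities

*Notation:* Let $r\ge2$. $A$ is the set of open facilities, and $z_{hj}$ is the part of the load $\ell_h$ placed at $j$.

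*Step 1:* Set $A:=\emptyset$ and $z:=0$.

*Step 2:* For all $h\in L$, in the order $\prec$:

(i) Place as much of $\ell_h$ as possible in the unused capacity of those $j\in A$ with $c_{hj}\le r(q_h+q_j)$.

(ii) If a positive amount remains, add $h$ to $A$ and place this amount at $h$.

Since $\ell_h\le s_h$, all demand is placed and $A$ is feasible. Let $k_j:=\sum_hz_{hj}$ be the final load of $j\in A$, and define

$$A':=\{j\in A:k_j<s_j\}\ ,\qquad I_j:=\{i\in I:c_{ij}\le rq_j\}\ .$$

The construction has two properties.

α) If $z_{hj}>0$, then $q_j\le q_h$ and $c_{hj}\le2rq_h$.

β) The sets $I_j$, $j\in A'$, are pairwise disjoint. For if $j\prec h$ both lie in $A'$, then $h$ was opened although $j$ had unused capacity. Hence $c_{hj}>r(q_h+q_j)$.

By (3) and α), the prices paid in $g$ cover the scaled fixed costs of the full facilities. The difficulty lies with $A'$. A saving $b_j$ may arise from long chains of reassignments through saturated facilities, and the chains of different facilities may overlap. The next lemma bounds $b_j$ using only the part of $g$ which serves $I_j$. Comparing two assignments along alternating paths is a standard device in the analysis of local search (see [Korupolu et al. 2000]).

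A *path from $j$* is an alternating sequence $P=(j,i_1,h_1,i_2,h_2,\dots)$ of facilities and customers. It is *inner* if it ends at a facility, denoted $h(P)$; here $h(P)=j$ is allowed. It is *outer* if it ends at a customer outside $I_j$. Let $a_P$ be the total length of its arcs from customers to facilities, and $e_P$ the total length of its arcs from facilities to customers. Put

$$\tau_P:=\begin{cases}q_{h(P)}&\text{if $P$ is inner and } h(P)\prec j\ ,\\ 2q_j&\text{otherwise}\ ,\end{cases}
\qquad \pi_P:=\min\{q_j,\ a_P-e_P+\tau_P\}\ .$$

**Lemma 4.1:** *For every $j\in L$ there is a finite family of inner and outer paths from $j$, with weights $w_P>0$, such that*

*a) $\sum_Pw_P\le s_j$;*

*b) an arc from a customer $i$ to a facility $h$ is used only if $i\in I_j$, and then with total weight at most $g_{ih}$;*

*c) $b_j\le\sum_Pw_P\pi_P$.*

*Proof:* (i) Let $x$ be an optimal solution of $\Phi_j(0)$. Form a network on the customers, the facilities and a separate copy $j^*$ of $j$, with the flows

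- $x_{ij}$ from $j^*$ to $i$, for $i\in I$;
- $x_{ih}$ from $h$ to $i$, for $h\prec j$ and $i\in I$;
- $g_{ih}$ from $i$ to $h$, for $i\in I_j$ and $h\in J$.

Decompose this flow into cycles and into paths from nodes with excess outflow to nodes with excess inflow. The paths ending at a node have a total weight equal to its excess inflow. Keep the paths which start at $j^*$. No arc enters $j^*$, so their total weight is $\sum_ix_{ij}\le s_j$.

A customer $i\in I_j$ has outflow $d_i$ and inflow at most $d_i$, so no path ends there. Each retained path is thus inner or outer, and a) and b) hold.

(ii) For each retained path with $a_P-e_P+\tau_P<q_j$, change $x$ as follows. Subtract $w_P$ on its arcs from facilities to customers, and add $w_P$ on its arcs from customers to facilities. If $P$ ends at a facility $h$ with $h\not\prec j$, use the fictitious facility 0 instead of $h$ on the last arc. If $P$ is outer, serve its last customer with the amount $w_P$ from facility 0.

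All flows remain non-negative and all demands are met. A path does not change the load of its interior facilities. A facility $h\prec j$ gains at most its excess inflow, so its new load is at most $\max\{\sum_ix_{ih},\ell_h\}\le s_h$. The new solution is therefore feasible for $\Phi_j(q_j)$.

(iii) Compare its cost in $\Phi_j(q_j)$ with $\Phi_j(0)$. A changed path contributes at most $w_P(a_P-e_P+\tau_P)$. An unchanged path leaves the amount $w_P$ at $j$ and contributes $w_Pq_j$. Hence $\Phi_j(q_j)\le\Phi_j(0)+\sum_Pw_P\pi_P$. □

**Theorem 4.1:** *Let the instance be metric, and let $r\ge2$ and $0<\omega\le1$ satisfy $2r\omega\ge1+\omega$. Then the set $A$ of algorithm 4.1 satisfies*

$$\delta f(A)+\omega T(A)\ \le\ (1+2r\omega)\,Q+\max\Bigl\{1,\ \omega+\frac2{r-1}\Bigr\}\,R\ .$$

*Proof:* For $j\in A$ let $\theta_j:=1-k_j/s_j$ be the unused fraction of its capacity. For each $j\in A'$ take the paths of lemma 4.1, with the reduced weights $u_P:=\theta_jw_P$. Sums over $P$ below run over the paths of all $j\in A'$.

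By β) and lemma 4.1 b), all these paths together use an arc from $i$ to $h$ with weight at most $g_{ih}$. In particular,

$$\sum_Pu_Pa_P\le R\ . \tag{4}$$

(i) *Fixed costs.* For $j\in A$, lemma 3.2 and (3) give

$$\delta f_j=b_j=\frac{k_j}{s_j}\,b_j+\theta_jb_j\le k_jq_j+\theta_jb_j\ .$$

By α), $\sum_{j\in A}k_jq_j\le Q$. With lemma 4.1 c),

$$\delta f(A)\le Q+\sum_Pu_P\pi_P\ . \tag{5}$$

(ii) *Transportation costs.* Start from $g$. For every inner path $P$, subtract $u_P$ on its arcs from customers to facilities, and add $u_P$ on its arcs from facilities to customers. Record the amount on the first arc separately, as a *direct delivery* of the facility at which $P$ starts.

By the observation preceding (4), all flows stay non-negative. Every customer still receives its demand. The cost changes by $\sum_{P\text{ inner}}u_P(e_P-a_P)$. Apart from direct deliveries, facility $h$ now has the load

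$$\hat\ell_h=\ell_h-\sum_{P\text{ inner},\ h(P)=h}u_P\ \le\ \ell_h\ .$$

If $\hat\ell_h>0$, pass this load on to the facilities $j\in A$ in the proportions $z_{hj}/\ell_h$. By α) and the triangle inequality, this adds at most $2rq_h$ per unit.

Facility $j\in A$ receives at most $k_j$ in this way. By lemma 4.1 a), its direct deliveries amount to at most $\theta_js_j=s_j-k_j$. All capacities are thus respected, and

$$T(A)\le R+2rQ+\sum_{P\text{ inner}}u_P\bigl(e_P-a_P-2rq_{h(P)}\bigr)\ . \tag{6}$$

(iii) *Contribution of one path.* Adding $\omega$ times (6) to (5) gives

$$\delta f(A)+\omega T(A)\le(1+2r\omega)Q+\omega R+\sum_Pu_P\chi_P\ ,$$

where

$$\chi_P:=\begin{cases}\pi_P+\omega(e_P-a_P)-2r\omega q_{h(P)}&\text{if $P$ is inner}\ ,\\ \pi_P&\text{if $P$ is outer}\ .\end{cases}$$

Let $P$ be a path from $j$. There are three cases.

*$P$ is inner and $h:=h(P)\prec j$.* Then $\pi_P\le a_P-e_P+q_h$, so

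$$\chi_P\le(1-\omega)(a_P-e_P)+(1-2r\omega)q_h\le(1-\omega)a_P\ .$$

*$P$ is inner and $h:=h(P)\not\prec j$.* Then $q_h\ge q_j$. A minimum is at most any convex combination of its arguments, so $\pi_P\le(1-\omega)q_j+\omega(a_P-e_P+2q_j)$. Hence

$$\chi_P\le(1+\omega)q_j-2r\omega q_h\le0\ .$$

*$P$ is outer.* The triangle inequality gives $a_P+e_P>rq_j$, so $a_P-e_P+2q_j\le2a_P-(r-2)q_j$. Hence

$$\chi_P\le\frac{r-2}{r-1}\,q_j+\frac1{r-1}\bigl(2a_P-(r-2)q_j\bigr)=\frac{2a_P}{r-1}\ .$$

In all cases $\chi_P\le\max\{1-\omega,\ 2/(r-1)\}\,a_P$. The assertion follows from (4). □

The guarantee for a single cut is now a matter of choosing the parameters.

**Theorem 4.2:** *For a metric instance, algorithms 3.1 and 4.1 with $\delta=1$ and $r=11/5$ yield, in polynomial time, one valid price cut and a feasible set $A$ such that*

$$W\ \le\ \text{LP bound of the cut}\ \le\ v(CFLP)\ \le\ f(A)+T(A)\ \le\ 5.4\,W\ .$$

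*Proof:* Since $b_j\le f_j$, every $(y,\rho)$ with $y\ge0$ which satisfies (2) has

$$\sum_jf_jy_j+\rho\ \ge\ W+\sum_j(f_j-b_j)y_j\ \ge\ W\ .$$

The second inequality follows from theorem 3.1, and the third from the feasibility of $A$. Theorem 4.1 with $\omega=1$ gives

$$f(A)+T(A)\le\tfrac{27}5\,Q+\tfrac83\,R\le\tfrac{27}5\bigl(Q+\tfrac12R\bigr)=5.4\,W\ .\qquad\square$$

The lower bound $W$ does not rest on the analysis of algorithm 4.1. It holds for non-metric costs as well, and it can be checked from $(q,\prec)$ by solving $2n+1$ transportation problems. The triangle inequality is needed only for the factor 5.4.

## 5 Adding Savings Cuts

For a feasible set $S$ and $j\notin S$ let $\Delta_j(S):=T(S)-T(S\cup\{j\})$. The *savings cut* belonging to $S$ is

$$\rho\ \ge\ T(S)-\sum_{j\notin S}\Delta_j(S)\,y_j\ . \tag{7}$$

These are submodular inequalities in the sense of [Nemhauser and Wolsey 1981] and [Wolsey 1989]. Lemma 3.1 a), with prices 0 and $\infty$ and a large penalty, shows that $\Delta_j(S)$ does not increase as $S$ grows. Hence

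$$T(O)\ge T(O\cup S)\ge T(S)-\sum_{j\in O\setminus S}\Delta_j(S)$$

for every feasible $O$, and (7) is valid.

The following algorithm collects the savings cuts met by an add heuristic. Cost scaling followed by greedy additions is due to [Guha and Khuller 1999] and [Charikar and Guha 2005]; see also [Mahdian et al. 2006]. Their argument is repeated below because the comparison must be made with the LP bound of the collected cuts.

**Algorithm 5.1:** Initial cuts for Benders' decomposition

*Step 1:* Run algorithm 3.1 with $\delta=42/55$ and record the price cut.

*Step 2:* Run algorithm 4.1 with $r=13/4$ and set $S:=A$.

*Step 3:* Record the savings cut belonging to $S$. If $\Delta_j(S)\le f_j$ for all $j\notin S$, stop.

*Step 4:* Among the $j\notin S$ with $\Delta_j(S)>f_j$, choose one which maximizes $\Delta_j(S)/f_j$, where $f_j=0$ gives the ratio $\infty$. Add it to $S$ and return to step 3.

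**Theorem 5.1:** *For a metric instance, algorithm 5.1 yields, in polynomial time, at most $n+1$ valid cuts and a feasible set $S$ such that $f(S)+T(S)$ is at most 3.62 times the LP bound of these cuts.*

*Proof:* Since $A\ne\emptyset$, at most $n$ savings cuts are recorded. Let $y\ge0$ and $\rho\ge0$ satisfy all recorded cuts, and let $F$ be any number with $F>\sum_jf_jy_j$.

(i) The price cut and lemma 3.2 give $W\le\rho+\delta F$. Apply theorem 4.1 with $\omega=2/11$. Here

$$2r\omega=\tfrac{13}{11}=1+\omega\ ,\qquad \omega+\tfrac2{r-1}=\tfrac{106}{99}\le\tfrac{12}{11}\ .$$

Thus $\delta f(A)+\omega T(A)\le\frac{24}{11}W$. With $\kappa:=\delta/\omega=21/5$, division by $\delta$ gives

$$f(A)+\frac{T(A)}\kappa\ \le\ \frac{24}{11}F+\frac{12}\kappa\,\rho\ . \tag{8}$$

(ii) Define

$$\Gamma(X):=\min_{\sigma\ge1}\Bigl(F\ln\sigma+\frac X\sigma\Bigr)=\begin{cases}X&\text{if }X\le F\ ,\\ F+F\ln(X/F)&\text{if }X>F\ .\end{cases}$$

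This function is increasing and concave, with $\Gamma'(X)=1/\max\{1,X/F\}$.

Step 4 does not increase $f(S)+\Gamma(T(S)-\rho)$. This is clear if the chosen facility has $f_j=0$. Otherwise let $\vartheta:=\Delta_j(S)/f_j>1$. Then $\Delta_h(S)\le\vartheta f_h$ for all $h\notin S$, and the savings cut gives $X:=T(S)-\rho\le\vartheta F$. By concavity,

$$\Gamma(X)-\Gamma\bigl(X-\Delta_j(S)\bigr)\ \ge\ \Gamma'(X)\,\Delta_j(S)\ \ge\ \Delta_j(S)/\vartheta=f_j\ .$$

(iii) For the final set $S$, the savings cut gives $T(S)-\rho\le F$, so $\Gamma(T(S)-\rho)=T(S)-\rho$. By (ii) and (8),

$$
\begin{aligned}
f(S)+T(S)&\le f(A)+\rho+\Gamma\bigl(T(A)-\rho\bigr)\\
&\le f(A)+\rho+F\ln\kappa+\frac{T(A)-\rho}\kappa\\
&\le\Bigl(\frac{24}{11}+\ln\frac{21}5\Bigr)F+\frac{76}{21}\,\rho\ \le\ 3.62\,(F+\rho)\ .
\end{aligned}
$$

Let $F$ tend to $\sum_jf_jy_j$ and minimize over $(y,\rho)$. □

Neither family of cuts involves the fixed costs, which serve only to select members of the families. This gives a statement about the relaxation as a whole.

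**Corollary 5.1:** *Fix demands, capacities and metric transportation costs. The price cuts and savings cuts, together with $y\ge0$ and $\rho\ge0$, define a relaxation in the $n+1$ master variables whose value is at least $v(CFLP)/3.62$ for every vector $f\ge0$ of fixed costs.*

Unlike the relaxation of [An et al. 2017], this one depends on the transportation costs, and no claim about the gap of their relaxation follows.

To summarize, the cuts of algorithm 5.1 can be placed in the first master problem, with $S$ as the first incumbent. On metric instances the upper and lower bounds then differ by a factor of at most 3.62 before any master problem has been solved. Ordinary cuts can be added afterwards as usual, and finite convergence is unaffected. All cuts stay valid under additional restrictions on $y$, but the factors have been proved only without such restrictions. They are worst-case bounds and are not claimed to be tight. The practical effect of price cuts has not been tested.
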